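# Fresh Decoys for Tighter Privacy Audits with Natural Identifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Rossi et al. (2026) audit differential privacy by ranking each of $m$ natural identifiers (NIDs) against $c-1$ generated identifiers (GIDs). Their analysis allows the training algorithm to know every candidate. In a post-hoc audit it cannot, because the GIDs are sampled afterwards. We ask how much this **freshness** is worth. We determine the worst-case tail of the number of NIDs ranked in the top $r$, exactly up to identifier collisions, for every $c$ and $r$ and for auditors that rank all lists jointly. With two candidates, the same observations certify **exactly twice the previous $\varepsilon$**. Perfect rankings certify $e^\varepsilon\asymp m^2c$ rather than $mc$, which is optimal among black-box audits with the same query budget. Freshness also lets the ranks detect leakage at false-positive rates far below $1/c$: the threshold is of order $1/(c\min\{c,\log m\})$.

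## 1 Introduction

A differential privacy (DP) audit turns a successful attack into a lower bound on the privacy parameter $\varepsilon$. Steinke et al. (2023) showed that one training run suffices when many canaries are randomized independently. Rossi et al. (2026) removed the need to plant canaries. Training corpora already contain random strings, such as hashes, and an auditor can sample more strings of the same kind and check whether the model prefers the originals.

Both analyses first fix the candidate lists and then bound what any private algorithm can do on them. The worst case is randomized response, which hides the true identifier by occasionally reporting another member of its list. A model trained before the lists existed cannot do this. To pass off a future GID as the NID, it must favor a sizeable part of the identifier space, and doing so creates competitors for the true NID.

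We therefore ask: **what can an audit certify when the training algorithm never sees the GIDs?** Our contributions are:

1. We give the sharp top-$r$ tail bound for arbitrary auditors (Theorem 1) and extend it to approximate DP (Theorem 4). The main tool is a sorting argument that reduces joint ranking to a sequential problem with no loss in privacy parameters.
2. We show that the number of NIDs needed to certify $\varepsilon$ from perfect rankings falls from order $e^\varepsilon$ to order $e^{\varepsilon/2}$ at fixed $c$, and we prove a matching black-box limit (Theorem 2).
3. We determine the order of the smallest false-positive rate that ranks can resolve (Theorem 3).

## 2 Background

**Differential Privacy.** A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P[M(s)\in E]\le e^\varepsilon\,\mathbb P[M(s')\in E]+\delta$ for all events $E$ and neighboring inputs $s,s'$. As in Rossi et al. (2026), neighbors differ by *replacing* one identifier. We write $\lambda=e^\varepsilon$.

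**Auditing with Exposed Candidates.** Call the candidates *exposed* if the mechanism may depend on the lists. Rossi et al. dominate the number of top-$r$ hits by a binomial with success probability $r\lambda/(\lambda+c-1)$. Mahloujifar et al. (2024) treat exposed candidates under $f$-DP, and Keinan et al. (2025) study the limits of one-run guessing.

All audits in this model face the following barrier. Let $\varpi$ be a distribution on $[c]$. A mechanism can draw each rank independently from $\varpi$, put the true candidate there, and order the rest at random. For each list, an ordering then has probability $\varpi(\text{true rank})/(c-1)!$. Hence

$$
\text{independent ranks with law }\varpi\text{ are consistent with }\varepsilon=\log\frac{\max\varpi}{\min\varpi}.\tag{1}
$$

In particular, no such audit can exclude the hit rate $r\lambda/(r\lambda+c-r)$.

**Unseen Canaries.** Random strings absent from training underlie exposure (Carlini et al., 2019), randomized multi-run audits (Pillutla et al., 2023), and one-shot privacy estimation (Andrew et al., 2024). Recent work corrects zero-run audits for distribution shift (Cebere et al., 2026) and exploits Gaussian canary scores (Agrawal et al., 2026). We know of no earlier rank audit that passes (1) while remaining valid for every DP training algorithm.

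**Tools from Earlier Work.** Our extremal example is a two-level mechanism of the kind used in local DP (Kairouz et al., 2014; Wang et al., 2017). For $m=1$ and $c=2$, Theorem 1 amounts to the known $\tanh(\varepsilon/4)$ comparison of total variation with Hilbert's projective metric (Cohen and Fausti, 2023), and we do not claim that case. Lemma 2 starts from the power formula for Monte Carlo tests (Jöckel, 1986). Coordinatewise sorting is a standard compression technique, and its contraction property is classical (see Crandall and Tartar, 1980). Section 5 adapts polynomial extrapolation and moment matching from distribution estimation (Orlitsky et al., 2016; Wu and Yang, 2019; Vinayak et al., 2019).

## 3 Fresh Generated Identifiers

### 3.1 Leveraging Freshness

Suppose a model marks a fraction $\rho$ of all identifiers as likely members. Under $\varepsilon$-DP with large $\varepsilon$, it must leave the true NID unmarked with probability at least about $1/(\lambda\rho)$. It also marks a fresh GID with probability $\rho$. Either event can cause a ranking error, and their probabilities balance at $\rho\approx\lambda^{-1/2}$. This suggests an error rate of $e^{-\varepsilon/2}$, compared with $e^{-\varepsilon}$ for randomized response.

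### 3.2 Formalizing Freshness

Let $\pi_i$ be the distribution of the $i$-th generator on a finite set $\mathcal X_i$. The NIDs $S_i\sim\pi_i$ are independent. All other training data are fixed, and the trained model is $Y=M(S)$. The DP hypothesis concerns $M$ on $\prod_i\mathcal X_i$.

Fix $1\le r<c$. The list $V_i=(V_{i,1},\dots,V_{i,c})$ holds $S_i$ at a uniformly random position $J_i$, and its other entries are drawn from $\pi_i$. These positions and GIDs are independent of each other and of $(S,Y)$.

An *auditor* is any randomized map from $(Y,V_1,\dots,V_m)$ to an ordering of each list. Let $R_i$ be the rank it gives to position $J_i$, and let

$$W=\sum_{i=1}^m\mathbf 1[R_i\le r].$$

An estimate $\hat\varepsilon$ is *valid at level $\alpha$* if $\mathbb P[\hat\varepsilon>\varepsilon]\le\alpha$ for every $\varepsilon$ and every $\varepsilon$-DP mechanism.

Let $\chi$ be the probability that some list has a repeated entry. For uniform 128-bit identifiers, $\chi\le m\binom c2 2^{-128}$. This quantity enters only our tightness statements.

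## 4 DP Auditing with Fresh GIDs

For $q\in[0,1]$ and $p\in(0,1)$, define

$$
H(q)=\mathbb P[\mathrm{Bin}(c-1,q)<r],\qquad
\Lambda(p)=\frac{\int_0^1(p-H(q))_+\,dq}{\int_0^1(H(q)-p)_+\,dq}.
$$

The function $H$ decreases strictly from $1$ to $0$ and has integral $r/c$. Thus $\Lambda$ increases continuously and strictly from $0$ to $\infty$, with $\Lambda(r/c)=1$. For $r=1$, integration gives

$$
\Lambda(p)=\frac{(c-1)p^{c/(c-1)}}{1-cp+(c-1)p^{c/(c-1)}}.\tag{2}
$$

We state the pure DP result here. Appendix A gives the $(\varepsilon,\delta)$ version and the proofs for this section.

**Theorem 1.** *Let $M$ be $\varepsilon$-DP and let $p=\Lambda^{-1}(e^\varepsilon)$. For every auditor and every $v$,*

$$\mathbb P[W\ge v]\le\mathbb P[\mathrm{Bin}(m,p)\ge v].$$

*Some $\varepsilon$-DP mechanism and auditor attain this bound within $\chi$, for all $v$ simultaneously. If $\varepsilon>0$, then $p<r\lambda/(r\lambda+c-r)$.*

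To run the audit, compute the one-sided Clopper–Pearson lower limit $\underline p$ for $W$ successes in $m$ trials, at level $\alpha$. Theorem 1 shows that

$$\hat\varepsilon=\log\max\{1,\Lambda(\underline p)\}$$

is valid, where $\Lambda(0)=0$. It uses the same observations as the audit of Rossi et al.

**An Extremal Mechanism.** Given a density $g$ on $[0,1]$, let $M_g$ release independent values $Y_{i,x}$ for all $i$ and all $x\in\mathcal X_i$. The value $Y_{i,x}$ has density $g$ if $x=s_i$ and is uniform otherwise. The output density is $\prod_i g(y_{i,s_i})$, so $M_g$ is $\log(\sup g/\inf g)$-DP.

Rank candidates by increasing $Y_{i,x}$. Conditional on no repeated entries, the ranks are independent, with

$$
\mathbb P[R_i=j]=\int_0^1 g\,b_j,\qquad b_j(q)=\binom{c-1}{j-1}q^{j-1}(1-q)^{c-j}.\tag{3}
$$

Choose $\rho$ with $H(\rho)=p$, and take $g$ proportional to $\lambda$ on $[0,\rho]$ and to $1$ elsewhere. The equation $\Lambda(p)=\lambda$ says that $\int g\,(H-p)=0$. Since $H=\sum_{j\le r}b_j$, the hit probability is $p$. This proves the attainment claim.

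**Freshness Doubles the Binary Audit.** For $c=2$, equation (2) becomes $\Lambda(p)=(p/(1-p))^2$. The exposed audit reports the positive part of $\log(\underline p/(1-\underline p))$, so ours is exactly twice as large on every outcome. Larger lists also benefit. For $c=32$, $r=1$ and $\underline p=0.6$, the bound rises from $3.84$ to $5.25$.

**Freshness Reduces the Number of NIDs.** Suppose every NID is ranked first, so that $\underline p=\alpha^{1/m}$. Expanding (2) at $p=1$ gives, as $m\to\infty$,

$$
e^{\hat\varepsilon}\sim\frac{2(c-1)^2m^2}{c\log^2(1/\alpha)},
\qquad\text{compared with}\qquad
\frac{(c-1)m}{\log(1/\alpha)}\tag{4}
$$

for exposed candidates.

A different use of the queries can gain little more. Suppose the mechanism outputs a table of scores indexed by pairs $(i,x)$. A *black-box audit* knows $S$ and the generators. It may read the $m$ NID entries and, adaptively, at most $N\ge1$ other entries. The *perfect memorizer* outputs the table $\mathbf 1[x=S_i]$.

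**Theorem 2.** *On the perfect memorizer, every black-box audit that is valid at level $\alpha$ satisfies, for all $\varepsilon\ge0$,*

$$\mathbb P[\hat\varepsilon>\varepsilon]\le\alpha\exp\big(2\sqrt{mNe^{-\varepsilon}}\big).$$

Certifying $\varepsilon$ with probability one therefore requires $e^\varepsilon\le4mN/\log^2(1/\alpha)$. With $N=m(c-1)$, the estimate in (4) is within $\log4+o(1)$ of this limit on $\varepsilon$.

**Table 1: Certified $\varepsilon$ when every NID is ranked first.** The entries evaluate the formulas at $\alpha=0.05$, $\delta=0$ and $m=197$, the sample size used by Rossi et al.

| $c$ | Exposed candidates | Theorem 1 | Black-box limit |
|---|---|---|---|
| 2 | 4.18 | **8.36** | 9.76 |
| 8 | 6.12 | **10.87** | 11.70 |
| 32 | 7.61 | **12.46** | 13.19 |

In this example, one fresh GID per NID certifies more than 31 exposed GIDs.

## 5 Auditing at Small False-Positive Rates with Fresh GIDs

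A top-1 guess has false-positive rate $1/c$. We now ask whether the ranks can certify leakage that appears only at a much smaller rate $\tau$.

**Score-Based Ranks.** In this section each candidate receives a score $\sigma_i(Y,x)$, as with the Loss and Min-K% attacks. Define its quantile as

$$
\pi_i\{x':\sigma_i(Y,x')>\sigma_i(Y,x)\}+\xi\,\pi_i\{x':\sigma_i(Y,x')=\sigma_i(Y,x)\},
$$

where each candidate has its own independent uniform $\xi\in[0,1]$. Ordering by increasing quantile is the same as ordering by decreasing score with random tie-breaking. Let $Q_i$ be the quantile of the $i$-th NID. The realized true-positive rate at false-positive rate $\tau$ is

$$\mathrm{TPR}(\tau)=\frac1m\,\#\{i:Q_i\le\tau\}.$$

A *rank audit* sees only $R_1,\dots,R_m$ and must be valid for every choice of scores.

**Theorem 3.**

*(a) Suppose $4/c^2\le\tau\le1/c$ and $m\ge8\tau^{-2}e^{16/(c\tau)}\log(1/\alpha)$. There is a rank audit, valid at level $\alpha$, such that for every mechanism, with probability at least $1-\alpha$,*

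$$e^{\hat\varepsilon}\ge\frac{\mathrm{TPR}(\tau)}{24\,\tau}.$$

*(b) Let $A\ge1$ and $k=\min\{c,\lceil\log_2(m/\alpha)\rceil\}$. Suppose $\eta:=12A\tau ck<1$, and set $g_1=(1+A\mathbf 1_{[0,\tau]})/(1+A\tau)$. On $M_{g_1}$ with scores $-Y_{i,x}$, every rank audit that is valid at level $\alpha$ satisfies*

$$\mathbb P\Big[\hat\varepsilon>\log\frac{1+\eta}{1-\eta}\Big]\le2\alpha+\chi.$$

The proof is in Appendix B.

**The Resolution of a Rank Audit.** In part (b), the test $Y_{i,x}\le\tau$ has false-positive rate $\tau$ and true-positive rate at least $A\tau/2$. This leakage nevertheless goes undetected as $\eta\to0$. Conversely, fix $\alpha$ and let $m\ge c^4$ be sufficiently large, with $c\ge4$. Part (a) then applies at $\tau=\max\{4/c^2,\,64/(c\log m)\}$. So leakage by a fixed, sufficiently large factor becomes certifiable at

$$\tau\asymp\frac1{c\min\{c,\log m\}}.$$

**Comparison with Exposed Candidates.** By (3), the rank probabilities for $g_1$ differ by a factor of at most $1+Ac\tau$. By (1), an audit valid for exposed candidates is limited to $\log(1+Ac\tau)$, however many NIDs it has. Take $\tau=4/c^2$, $A=c/4$, and large uniform identifier spaces, so that $Q_i$ approaches $Y_{i,S_i}$. The exposed limit is then $\log2$, while part (a) certifies $\log c-O(1)$ given enough NIDs.

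## 6 Discussion and Conclusions

Sampling GIDs after training was introduced as a way to avoid retraining. It also makes the observed ranks stronger evidence. For top-$r$ audits, the gain requires only a different conversion from hit rate to $\varepsilon$, and Theorem 1 gives the sharp conversion. The full rank histogram yields a second gain, whose order Theorem 3 determines. Both results also apply to planted canaries, provided their decoys are sampled independently and withheld from training.

## A Further Theory and Proofs

We first prove three lemmas and then deduce the tail bound. Throughout, set

$$
p=\Lambda^{-1}(\lambda),\quad f_+=(H-p)_+,\quad f_-=(p-H)_+,\quad
B=\int f_-=\lambda\int f_+,\quad \kappa=\frac{p(1-p)}B.
$$

**Lemma 1.** *We have $r/c\le p\le r\lambda/(r\lambda+c-r)$, and the second inequality is strict if $\lambda>1$. Moreover, $\kappa\le2$.*

*Proof.* Since $\int H=r/c$,

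$$p-r/c=\int f_--\int f_+=(\lambda-1)\int f_+.$$

Also $0\le f_+<(1-p)H$ on $(0,1)$, so $\int f_+<(1-p)r/c$. Rearranging gives the bounds on $p$. In particular, $p\le\lambda r/c$.

Let $U\sim\mathrm{Beta}(r,c-r)$ be the $r$-th smallest of $c-1$ independent uniform variables, so that $H(q)=\mathbb P[U>q]$. With $H(\rho)=p$, Fubini's theorem gives

$$B=p\,\mathbb E[1-U\mid U>\rho]=\lambda(1-p)\,\mathbb E[U\mid U\le\rho].$$

Given $U\le\rho$, the variable $U/\rho$ has density proportional to $z^{r-1}(1-\rho z)^{c-r-1}$. Its ratio to the density of $U$ is nondecreasing, so $\mathbb E[U\mid U\le\rho]\ge\rho r/c$. The same argument applied to $1-U$ gives $\mathbb E[1-U\mid U>\rho]\ge(1-\rho)(1-r/c)$. Using $r/c\le p\le\lambda r/c$, we conclude that

$$B\ge p(1-p)\max\{\rho,1-\rho\}\ge p(1-p)/2.\qquad\square$$

**Lemma 2 (One list).** *Let $X_1,\dots,X_c$ be i.i.d. on a finite set, and let $h\ge0$. Write $h_{(1)}\ge\dots\ge h_{(c)}$ for the sorted values $h(X_j)$. Then*

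$$
\frac1c\,\mathbb E\sum_{k\le r}h_{(k)}\le p\,\mathbb Eh(X_1)+\kappa\,\mathbb E\big(h(X_1)-\lambda h(X_2)\big)_+.
$$

*Proof.* Choose a nonincreasing $g$ on $[0,1]$ that maps a uniform variable to the law of $h(X_1)$. A point at $q$ is among the $r$ smallest, when compared with $c-1$ independent uniform points, with probability $H(q)$. By symmetry, the left side equals $\int gH$. The two expressions for $B$ give

$$
\int g\,(H-p)=\frac1B\iint f_+(q)f_-(q')\big(g(q)-\lambda g(q')\big)\,dq\,dq'.
$$

Replace the last factor by its positive part, and use $f_+\le1-p$ and $f_-\le p$. $\square$

Lemma 2 cannot be applied directly after conditioning on earlier hits. A joint auditor may consult $V_i$ while ranking earlier lists, so this conditioning can destroy the freshness of its GIDs. We avoid the problem by sorting the likelihood itself.

Let $u_y(s)$ be the density of $M(s)$ with respect to a common measure $\nu$, for example the sum of the finitely many output laws. Put $u_y^0=u_y$. For $k_{\le i}\in[c]^i$ and $s_{>i}\in\prod_{l>i}\mathcal X_l$, define recursively

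$$
u_y^i(k_{\le i};s_{>i})=\text{the }k_i\text{-th largest of }\big(u_y^{i-1}(k_{<i};V_{i,j},s_{>i})\big)_{j\in[c]}.
$$

The function $u_y^i$ depends on the lists only through $V_1,\dots,V_i$. Let $X\sim\prod_i\pi_i$ be independent of the lists.

**Lemma 3 (Sorting).** *There is a random vector $R^*\in[c]^m$ with the following properties.*

*(i) For $0\le i\le m$,*

$$\mathbb P[R^*_{\le i}=k_{\le i}]=c^{-i}\,\mathbb E\int u_y^i(k_{\le i};X_{>i})\,d\nu(y).$$

*(ii) For every auditor and every coordinatewise nonincreasing $\varphi$, we have $\mathbb E\varphi(R)\le\mathbb E\varphi(R^*)$.*

*(iii) If $M$ is $(\varepsilon,\delta)$-DP and $s_{>i},s'_{>i}$ differ in at most one coordinate, then for every value of the lists,*

$$
c^{-i}\sum_{k\in[c]^i}\int\big(u_y^i(k;s_{>i})-\lambda u_y^i(k;s'_{>i})\big)_+\,d\nu(y)\le\delta.
$$

*Proof.* The experiment can equivalently be generated by drawing all list entries independently, drawing $J$ uniformly, and running $M$ on the selected entries. Given the lists, the density of $(Y,J)$ at $(y,j)$ is therefore $c^{-m}a(j)$, where

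$$a(j)=u_y(V_{1,j_1},\dots,V_{m,j_m}).$$

Sort every line of the array $a$ along axis $1$ in decreasing order, then do the same along axis $2$, and so on. After $i$ steps the entries are

$$a^i(k_{\le i},j_{>i})=u_y^i(k_{\le i};V_{i+1,j_{i+1}},\dots,V_{m,j_m}).$$

Sorting preserves total mass, so $\mathbb P[R^*=k]=c^{-m}\,\mathbb E\int a^m(k)\,d\nu$ defines a probability distribution.

(i) For fixed $k_{\le i}$, sorting along later axes preserves the sum over the remaining coordinates. That sum has $c^{m-i}$ terms. Since $V_{>i}$ is independent of $V_{\le i}$, each term $a^i(k_{\le i},j_{>i})$ has expectation $\mathbb Eu_y^i(k_{\le i};X_{>i})$.

(ii) Fix $y$, the lists and the auditor's coins. Relabel each axis of $a$ by the auditor's ranks, obtaining an array $\tilde a$. The contribution to $\mathbb E\varphi(R)$ is $c^{-m}\sum_k\varphi(k)\tilde a(k)$. By the rearrangement inequality on each line, sorting along an axis cannot decrease this sum. Sorting along an axis also erases any relabeling of that axis and commutes with relabelings of the others. Hence sorting $\tilde a$ along axes $1,\dots,m$ produces $a^m$. Integrating proves the claim.

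(iii) For any nonnegative vectors $z,z'\in\mathbb R^c$,

$$
\sum_j(z_j-z'_j)_+=\int_0^\infty\#\{j:z'_j\le t<z_j\}\,dt
\ge\int_0^\infty\big(\#\{j:z_j>t\}-\#\{j:z'_j>t\}\big)_+dt.
$$

Equality holds when both vectors are decreasing, and the right side does not depend on their order. Sorting both vectors therefore cannot increase the left side. The case $i=0$ of (iii) is the definition of DP. For the inductive step, apply this observation to

$$z_j=u_y^{i-1}(k_{<i};V_{i,j},s_{>i}),\qquad z'_j=\lambda u_y^{i-1}(k_{<i};V_{i,j},s'_{>i}),$$

and use the inductive hypothesis for each of the $c$ values of $j$. $\square$

**Theorem 4.** *Let $M$ be $(\varepsilon,\delta)$-DP. For every auditor and every $v$,*

$$
\mathbb P[W\ge v]\le\mathbb P[\mathrm{Bin}(m,p)\ge v]
+\kappa\delta\min\Big\{m,\;1+\sqrt{\frac{\pi m}{2p(1-p)}}\Big\}.
$$

The last term is at most $2m\delta$, whatever the value of $c$.

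*Proof.* By Lemma 3(ii), it suffices to bound the number of hits of $R^*$. Set $\theta_i=\mathbb P[R_i^*\le r\mid R^*_{<i}]$.

Fix $k\in[c]^{i-1}$. For fixed $y$, $V_{<i}$ and $X_{>i}$, the function $h(x)=u_y^{i-1}(k;x,X_{>i})$ does not depend on $V_i$. Apply Lemma 2 to the entries of $V_i$ and integrate. By Lemma 3(i),

$$\mathbb P[R^*_{<i}=k,\ R_i^*\le r]-p\,\mathbb P[R^*_{<i}=k]\le\kappa D_i(k),$$

where, for an independent copy $X_i'$ of $X_i$,

$$
D_i(k)=c^{-(i-1)}\,\mathbb E\int\big(u_y^{i-1}(k;X_i,X_{>i})-\lambda u_y^{i-1}(k;X_i',X_{>i})\big)_+\,d\nu(y).
$$

Lemma 3(iii) gives $\sum_kD_i(k)\le\delta$. Taking positive parts and summing over $k$ yields

$$\mathbb E(\theta_i-p)_+\le\kappa\delta.\tag{5}$$

Let $W_i^*=\sum_{l\le i}\mathbf 1[R_l^*\le r]$ and $\psi_i(w)=\mathbb P[w+\mathrm{Bin}(m-i,p)\ge v]$. Since $\psi_{i-1}(w)=p\psi_i(w+1)+(1-p)\psi_i(w)$,

$$
\mathbb E\psi_i(W_i^*)-\mathbb E\psi_{i-1}(W_{i-1}^*)
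=\mathbb E\big[(\theta_i-p)\big(\psi_i(W_{i-1}^*+1)-\psi_i(W_{i-1}^*)\big)\big].
$$

The inner difference is a point probability of $\mathrm{Bin}(m-i,p)$. Summing over $i$ and using (5),

$$
\mathbb P[W_m^*\ge v]-\mathbb P[\mathrm{Bin}(m,p)\ge v]
\le\kappa\delta\sum_{n=0}^{m-1}\max_j\mathbb P[\mathrm{Bin}(n,p)=j].
$$

Each summand is at most $1$. For $n\ge1$, Fourier inversion and $|\sin(t/2)|\ge|t|/\pi$ on $[-\pi,\pi]$ also bound it by

$$
\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-4p(1-p)\sin^2(t/2)\big)^{n/2}dt\le\sqrt{\frac{\pi}{8np(1-p)}}.
$$

Finally, $\sum_{n=1}^{m-1}n^{-1/2}\le2\sqrt m$. $\square$

*Proof of Theorem 1.* Take $\delta=0$ in Theorem 4. Lemma 1 gives the strict inequality, and attainment was shown in Section 4. $\square$

*Proof of Theorem 2.* Set

$$z=\sqrt{\frac m{\lambda N}},\qquad\rho=\frac z{1+z},\qquad P=\frac{\lambda z}{1+\lambda z}.$$

Consider the mechanism that outputs independent bits, with mean $P$ at the NID entries and mean $\rho$ elsewhere. A replacement changes the laws of two bits, and the largest likelihood ratio is $P(1-\rho)/(\rho(1-P))=\lambda$. The mechanism is therefore $\varepsilon$-DP.

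Fix $S$ and the audit's coins. These determine which entries the audit reads from the perfect memorizer. The private table agrees with the memorizer on all of them with probability at least

$$P^m(1-\rho)^N\ge\exp\Big(-\frac m{\lambda z}-Nz\Big)=\exp\big(-2\sqrt{mN/\lambda}\big).$$

On that event the audit makes the same queries and returns the same estimate. Averaging over $S$ and the coins, validity gives

$$\alpha\ge\exp\big(-2\sqrt{mN/\lambda}\big)\,\mathbb P_{\mathrm{memorizer}}[\hat\varepsilon>\varepsilon].\qquad\square$$

## B Resolution Analysis

We first construct weights on the ranks whose expectation concentrates on quantiles of order $\tau$.

**Lemma 4.** *If $4/c^2\le\tau\le1/c$, there are weights $|w_j|\le e^{8/(c\tau)}$ such that $K=\sum_jw_jb_j$ satisfies*

$$K\ge0\text{ on }[0,1],\qquad K\ge\tfrac18\text{ on }[0,\tau],\qquad\int_0^1K\le2\tau.$$

*Proof.* The hypothesis forces $c\ge4$. Put $n=\lceil c/2\rceil$ and $\gamma=1/(n\sqrt\tau)\le1$. Define

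$$
\zeta=\sqrt{1-q}+\mathrm i\gamma\sqrt q,\qquad
F(q)=\Big(\frac{\operatorname{Im}\zeta^n}{n\operatorname{Im}\zeta}\Big)^2,\qquad K=F^2,
$$

with $F(0)=1$.

*Upper bound.* Since $|\zeta|\le1$, we have $|\operatorname{Im}\zeta^n|\le\min\{1,n\operatorname{Im}\zeta\}$. Hence $0\le K\le\min\{1,\tau^2/q^2\}$, which gives $\int K\le2\tau$.

*Lower bound.* Let $q\le\tau$ and $\omega=\arg\zeta$. Then $n^2\omega^2\le n^2\tan^2\omega\le1/(1-q)\le4/3$. Thus

$$\frac{\sin n\omega}{n\sin\omega}\ge1-\frac{n^2\omega^2}6\ge\frac79.$$

Also $|\zeta|^{4(n-1)}\ge(1-1/c)^{c-1}\ge1/e$. Therefore $K\ge(7/9)^4/e>1/8$.

*Weights.* Expand $2(\operatorname{Im}\zeta^n)^2=|\zeta|^{2n}-\operatorname{Re}\zeta^{2n}$. This shows that $F$ is a polynomial whose coefficient on $\binom{n-1}{j-1}q^{j-1}(1-q)^{n-j}$, for $1\le j\le n$, is

$$\frac{\gamma^{2j-2}}{2nj}\Big(1-(-1)^j\frac{\binom{2n}{2j}}{\binom nj}\Big).$$

For $j=1$ this equals $1$. For $j\ge2$, we use

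$$1\le\frac{\binom{2n}{2j}}{\binom nj}=\prod_{l=0}^{j-1}\frac{2n-2l-1}{2l+1}\le\frac{(2n)^j}{j!}$$

to bound its absolute value by $(2n\gamma^2)^{j-1}/(j-1)!\le e^{2n\gamma^2}$.

By Vandermonde's identity, the Bernstein coefficients of a product are convex combinations of products of the factors' coefficients. Multiplying by $q+(1-q)$ likewise raises the degree without increasing the bound. Since $2(n-1)\le c-1$, the coefficients of $K$ in the basis $(b_j)$ have absolute value at most $e^{4n\gamma^2}\le e^{8/(c\tau)}$. $\square$

*Proof of Theorem 3(a).* Define

$$
\bar w=\frac1m\sum_iw_{R_i},\qquad
\Delta=e^{8/(c\tau)}\sqrt{\frac{2\log(1/\alpha)}m},\qquad
\hat\varepsilon=\log\max\Big\{1,\frac{\bar w-\Delta}{2\tau}\Big\}.
$$

The assumption on $m$ says that $\Delta\le\tau/2$. The GID quantiles are independent uniform variables, and they are independent of $(Y,S,Q)$. Given $(Y,S,Q)$, the variables $w_{R_i}$ are therefore independent with means $K(Q_i)$.

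For validity, let $M$ be $\varepsilon$-DP. Condition on $Y$ and on the NIDs, lists and tie-breakers with indices below $i$. The conditional density of $S_i$ with respect to $\pi_i$ is proportional to $x\mapsto\mathbb E_{X_{>i}}u_Y(S_{<i},x,X_{>i})$. Any two of its values differ by a factor of at most $\lambda$, and it has mean one, so it is at most $\lambda$. Hence $Q_i$ has conditional density at most $\lambda$, and $w_{R_i}$ has conditional mean at most $2\lambda\tau$. The Azuma–Hoeffding inequality gives $\mathbb P[\bar w>2\lambda\tau+\Delta]\le\alpha$, as required.

For an arbitrary mechanism, Hoeffding's inequality conditional on $(Y,S,Q)$ gives $\bar w\ge\mathrm{TPR}(\tau)/8-\Delta$ with probability at least $1-\alpha$. On this event,

$$
e^{\hat\varepsilon}\ge\max\Big\{1,\frac{\mathrm{TPR}(\tau)}{16\tau}-\frac12\Big\}\ge\frac{\mathrm{TPR}(\tau)}{24\tau}.\qquad\square
$$

*Proof of Theorem 3(b).* Put $\ell=k/(12c)$. Then $\eta=A\tau k^2/\ell<1$, so $\tau<\ell$. Let $h$ be the orthogonal projection of $A\mathbf 1_{[0,\tau]}$ onto the polynomials of degree below $k$ in $L^2[0,\ell]$, extended by zero to $[0,1]$.

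The orthonormal Legendre polynomial of degree $j$ on $[0,\ell]$ is bounded in absolute value by $\sqrt{(2j+1)/\ell}$. Hence

$$|h|\le A\tau\sum_{j<k}\frac{2j+1}\ell=\eta.$$

Since $\int h=A\tau$, the function $g_0=(1+h)/(1+A\tau)$ is a density, and $M_{g_0}$ is $\log\frac{1+\eta}{1-\eta}$-DP. The difference $g_1-g_0$ is supported on $[0,\ell]$ and is orthogonal to all polynomials of degree below $k$.

If $k=c$, the two rank laws in (3) coincide. Otherwise, take any $w\in[-1,1]^c$. The coefficient of $q^l$ in $\sum_jw_jb_j(q)$ is bounded in absolute value by the corresponding coefficient of $(1+2q)^{c-1}$, and hence by $(2c)^l/l!$. On $[0,\ell]$, the terms of degree at least $k$ therefore contribute at most

$$\sum_{l\ge k}\frac{(k/6)^l}{l!}\le(e/6)^k\le2^{-k}.$$

The lower-degree terms integrate to zero against $g_1-g_0$, and $\|g_1-g_0\|_1\le2$. Thus the two laws in (3) are within total variation $2^{-k}\le\alpha/m$.

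In either case, the full rank vectors under $M_{g_0}$ and $M_{g_1}$ are within total variation $\alpha+\chi$. Validity on $M_{g_0}$ completes the proof. $\square$

## C Limitations

The results use replacement adjacency and independent NIDs that follow their generators. An $\varepsilon$-DP guarantee under addition or removal must first be converted to a $2\varepsilon$-DP guarantee under replacement. Theorem 1 counts a fixed collection of lists, so it does not cover abstaining on, or filtering, lists after inspecting them. We do not claim that the $\delta$ term in Theorem 4 is exact. The constants in Theorem 3 are too large for audits with a few hundred NIDs. All numerical values above are evaluations of formulas, not experiments on trained models.
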